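\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\pp}{\stackrel{p}{+}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title{On the Limit of Generalized Segments in a Non-Associative Convexity: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briec proved that the generalized convex hulls of two points of
$\Real^n$ have a Kuratowski-Painlev\'e limit. He described this limit
both as a finite union of $\mathbb B$-segments and by a four-term
formula in an idempotent, non-associative operation, and he used it
to characterize $\mathbb B^\sharp$-convex sets. We give a short and
self-contained proof of all these statements. Every coordinate is
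monotone along a generalized segment, so a connected subset of the
lower limit that contains the two endpoints is already the whole
upper limit. The intermediate value theorem thus replaces the
decomposition of the generalized segments and the passage to the
limit in each orthant.
\end{abstract}

{\bf AMS:} 52A01, 52A30

\section{Introduction}

$\mathbb B$-convexity goes back to Briec and Horvath \cite{bh}. One
transports the usual convex hull of a finite set $A\subset\Real^n$
through the coordinatewise power $2p+1$, which gives a set $Co^p(A)$,
and one takes the upper limit $Co^\infty(A)$ as $p\to\infty$. On
$\Real^n_+$ the result is the Max-Times convex hull. When signs vary,
cancellations occur, and the limit $\boxplus$ of the transported
additions is neither associative nor continuous. Briec \cite{b13}
nevertheless proved that $Co^p(x,y)$ converges for all
$x,y\in\Real^n$. The limit is a union $P(x,y)$ of $\mathbb B$-segments
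joining certain intermediate points. It is also the set $Q(x,y)$ of
all sums $tx\boxplus rx\boxplus sy\boxplus wy$ with nonnegative
coefficients of maximum $1$. Finally, a set is $\mathbb B^\sharp$-convex
exactly when it contains this limit for each pair of its points.

The proof in \cite[Section 4]{b13} constructs intermediate points of
order $p$ on $Co^p(x,y)$, determines their signs and their limits, and
cuts $Co^p(x,y)$ at these points. It then extends the limit theorem of
\cite{bh}, by a compactness argument, to hulls of moving points in an
orthant, applies it to each piece, and reassembles the limits. The
same route is recalled in \cite[Section 3.1]{b25}, and that paper
extends it to finite sets by means of determinants. Related work in
tropical convexity includes a metric estimate for segments in the
positive orthant \cite[Lemma 8]{abgj} and a comparison of
$\mathbb B^\sharp$-convexity with signed tropical convexity \cite{lv}.

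The proof given here needs none of the steps just listed. It consists
of the cycle of inclusions
\begin{equation}\label{cycle}
P(x,y)\subset Q(x,y)\subset Li_{p\to\infty}Co^p(x,y)
\subset Ls_{p\to\infty}Co^p(x,y)\subset P(x,y).
\end{equation}
The first two are elementary and come from \cite{b13}, as do the
notions and statements of Sections 2 and 3; we prove again everything
that we use. The third is trivial. Our contribution is the proof of
the last one (Lemma \ref{key}), which uses nothing about $P(x,y)$
except that it is a connected part of the lower limit containing $x$
and $y$. The underlying principle is familiar for maximal monotone
operators, whose graph convergence can be checked on the lower limit
alone \cite{att}, and locating a point of a monotone curve by the sum
of its coordinates is the idea of Minty's parametrization \cite{minty}.
We know of no earlier use of it for the present problem. No result
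from the references is needed in the proofs.

Section 2 introduces the operation $\boxplus$. Section 3 defines
$P(x,y)$ and $Q(x,y)$ and proves the first inclusion. Section 4 closes
the cycle and obtains Briec's result as Theorem \ref{main}.

\section{Generalized Sums and their Limit}

Throughout, $p\in\mathbb N$ and $q=2p+1$. For $a,b\in\Real$ put
$a\pp b=(a^q+b^q)^{1/q}$, where the root is the real one. This
operation is commutative and associative, and
$\lambda(a\pp b)=\lambda a\pp\lambda b$ for all $\lambda\in\Real$.
All operations act on vectors coordinate by coordinate.

\subsection{The Limit Operation}

\begin{lem}\label{limit}
From a list of real numbers $a_1,\dots,a_m$, delete the zeros, and
then delete pairs of opposite terms as long as there are any. Let $c$
be a remaining term of largest absolute value, or $c=0$ if no term
remains. Then
$$\lim_{p\to\infty}\big(a_1\pp\cdots\pp a_m\big)=c.$$
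\end{lem}
{\bf Proof:} The deletions do not change $\sum_j a_j^q$. If no term
remains, this sum is $0$. Otherwise $c$ remains $\nu\geq1$ times and
the other remaining terms have smaller absolute value. Hence
$\sum_j a_j^q=c^q(\nu+o(1))$, and $(\nu+o(1))^{1/q}\to1$. $\Box$

\medskip
We write $a_1\boxplus\cdots\boxplus a_m$ for this limit; it is the
$m$-ary operation of \cite[Definition 2.2.2]{b13}. An expression
without brackets always denotes this operation, never an iterated
binary one. It is symmetric in its arguments, ignores zero terms, and
commutes with multiplication by a real number. It is the maximum on
nonnegative terms and the minimum on nonpositive terms. Moreover,
\begin{equation}\label{sign}
\sgn(a\boxplus b)=\sgn(a+b)=\sgn(a\pp b).
\end{equation}
Indeed, all three sums vanish if $a=-b$, and otherwise each has the
sign of a term of largest absolute value.

\subsection{A Regrouping Rule}

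\begin{lem}\label{regroup}
If $a,b,c,d\in\Real$ and $(a\boxplus b)(c\boxplus d)\geq0$, then
$$(a\boxplus b)\boxplus(c\boxplus d)=a\boxplus b\boxplus c\boxplus d.$$
\end{lem}
{\bf Proof:} After changing all four signs if necessary, we have
$a\boxplus b\geq0$ and $c\boxplus d\geq0$. By \eqref{sign}, the numbers
$u_p=a\pp b$ and $v_p=c\pp d$ are nonnegative, so
$$\max\{u_p,v_p\}\leq a\pp b\pp c\pp d\leq2^{1/q}\max\{u_p,v_p\}.$$
Both bounds tend to
$\max\{a\boxplus b,c\boxplus d\}=(a\boxplus b)\boxplus(c\boxplus d)$.
$\Box$

\section{An Idempotent Path between Two Points}

\subsection{$\mathbb B^\sharp$-Convex Sets and $\mathbb B$-Segments}

Let $W=\{(\alpha,\beta)\in\Real_+^2:\max\{\alpha,\beta\}=1\}$. This
set is connected, being the union of two adjacent sides of a square.

\begin{defn}
A set $C\subset\Real^n$ is $\mathbb B^\sharp$-convex if
$u\boxplus tv\in C$ whenever $u,v\in C$ and $t\in[0,1]$; equivalently,
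if $\alpha u\boxplus\beta v\in C$ whenever $u,v\in C$ and
$(\alpha,\beta)\in W$.
\end{defn}

Vectors $u,v\in\Real^n$ are {\bf copositive} if $u_iv_i\geq0$ for all
$i$. Their {\bf $\mathbb B$-segment} is then
$$\mathbb B[u,v]=\{\alpha u\boxplus\beta v:(\alpha,\beta)\in W\}.$$

\subsection{Intermediate Points}

Fix $x,y\in\Real^n$. Let $t_1\leq\cdots\leq t_k$ be the positive
numbers $-x_i/y_i$, one for each $i$ with $x_iy_i<0$; the case $k=0$
is allowed. Put $t_0=0$ and $t_{k+1}=+\infty$, and define elements of
$W$ by
$$(a_m,b_m)=\frac{(1,t_m)}{\max\{1,t_m\}}\quad(0\leq m\leq k),
\qquad(a_{k+1},b_{k+1})=(0,1).$$
Set $\gamma_m=a_mx\boxplus b_my$. Then $\gamma_0=x$ and
$\gamma_{k+1}=y$, while $\gamma_1,\dots,\gamma_k$ are the
{\bf intermediate points} of \cite[Section 3.2]{b13}.

\begin{lem}\label{copos}
For $0\leq m\leq k$, the vectors $\gamma_m$ and $\gamma_{m+1}$ are
copositive.
\end{lem}
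{\bf Proof:} Fix $i$. By \eqref{sign}, the $i$-th coordinate of
$\gamma_m$ has the sign of $a_mx_i+b_my_i$. If $x_iy_i\geq0$, these
numbers are all nonnegative or all nonpositive as $m$ varies. If
$x_iy_i<0$, put $\tau=-x_i/y_i$. The sign is then that of $x_i$, zero,
or that of $y_i$, according as $t_m<\tau$, $t_m=\tau$ or $t_m>\tau$.
Opposite signs at $m$ and $m+1$ would force $t_m<\tau<t_{m+1}$, which
is impossible because $\tau$ is one of $t_1,\dots,t_k$. $\Box$

\medskip
We may therefore define
\begin{align*}
P(x,y)&=\bigcup_{m=0}^k\mathbb B[\gamma_m,\gamma_{m+1}],\\
Q(x,y)&=\big\{tx\boxplus rx\boxplus sy\boxplus wy:
t,r,s,w\geq0,\ \max\{t,r,s,w\}=1\big\}.
\end{align*}

\begin{prop}\label{path}
The set $P(x,y)$ is a connected subset of $Q(x,y)$ that contains $x$
and $y$.
\end{prop}
{\bf Proof:} By Lemma \ref{copos}, each coordinate of
$\alpha\gamma_m\boxplus\beta\gamma_{m+1}$ is, throughout $W$, either
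the maximum or the minimum of two linear functions of
$(\alpha,\beta)$. Thus $\mathbb B[\gamma_m,\gamma_{m+1}]$ is a
continuous image of $W$, and it contains $\gamma_m$ and
$\gamma_{m+1}$. Hence $P(x,y)$ is connected and contains $x$ and $y$.
By copositivity again, Lemma \ref{regroup} applies in each coordinate
and gives
$$\alpha\gamma_m\boxplus\beta\gamma_{m+1}
=\alpha a_mx\boxplus\beta a_{m+1}x\boxplus
\alpha b_my\boxplus\beta b_{m+1}y.$$
The four coefficients are nonnegative with maximum
$\max\{\alpha,\beta\}=1$, so this point lies in $Q(x,y)$. $\Box$

\section{The Limit of the Generalized Segments}

The generalized convex hull, or generalized segment, of
$x,y\in\Real^n$ is
$$Co^p(x,y)=\{\alpha x\pp\beta y:\alpha,\beta\geq0,\ \alpha\pp\beta=1\}.$$
The lower limit $Li_{p\to\infty}Co^p(x,y)$ is the set of limits of
sequences $z^{(p)}\in Co^p(x,y)$. The upper limit
$Co^\infty(x,y)=Ls_{p\to\infty}Co^p(x,y)$ is the set of limits of
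subsequences of such sequences, and it contains the lower limit. When
the two agree, their common value is the Kuratowski-Painlev\'e limit
$Lim_{p\to\infty}Co^p(x,y)$.

\subsection{Monotonicity and Connected Subsets of the Lower Limit}

\begin{lem}\label{key}
If $S$ is a connected subset of $Li_{p\to\infty}Co^p(x,y)$ that
contains $x$ and $y$, then $Ls_{p\to\infty}Co^p(x,y)\subset S$.
\end{lem}
{\bf Proof:} Put $\epsilon_i=1$ if $x_i\leq y_i$ and $\epsilon_i=-1$
otherwise, and let $\ell(z)=\sum_i\epsilon_iz_i$. This linear form does
not depend on $p$. Setting $\theta=\beta^q$ shows that $Co^p(x,y)$ is
the curve from $x$ to $y$ with coordinates
$$z_i(\theta)=\big((1-\theta)x_i^q+\theta y_i^q\big)^{1/q},
\qquad0\leq\theta\leq1.$$
Each function $\epsilon_iz_i(\theta)$ is nondecreasing. So, for
$u,v\in Co^p(x,y)$, the numbers $\epsilon_i(u_i-v_i)$ are all
nonnegative or all nonpositive, and
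\begin{equation}\label{mono}
\ell(x)\leq\ell(v)\leq\ell(y),\qquad
\sum_{i=1}^n|u_i-v_i|=|\ell(u)-\ell(v)|.
\end{equation}
These relations remain true when $v$ is in the upper limit and $u$ is
in the lower limit. Indeed, $v$ is a limit of points of $Co^{p_j}(x,y)$
for some $p_j\to\infty$, and $u$ is a limit of points of the same sets.

Now let $v$ be in the upper limit. Since $\ell(S)$ is an interval
containing $\ell(x)$ and $\ell(y)$, the first relation in \eqref{mono}
provides $u\in S$ with $\ell(u)=\ell(v)$. The second gives $v=u\in S$.
$\Box$

\subsection{Existence and Algebraic Form of the Limit}

The following theorem comprises Proposition 4.2.2, Lemma 4.2.6 and
Proposition 4.2.3 of \cite{b13}.\footnote{In the last of these, the
quantifier is printed as $x,y\in\Real^n$. The intended reading is
$x,y\in C$, as in \cite[Section 2.2]{b25}.}

\begin{thm}[Briec]\label{main}
$(a)$ For all $x,y\in\Real^n$, the sets $Co^p(x,y)$ converge in the
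Kuratowski-Painlev\'e sense, and
\begin{align*}
Co^\infty(x,y)&=Lim_{p\to\infty}Co^p(x,y)
=\bigcup_{m=0}^k\mathbb B[\gamma_m,\gamma_{m+1}]\\
&=\big\{tx\boxplus rx\boxplus sy\boxplus wy:
t,r,s,w\geq0,\ \max\{t,r,s,w\}=1\big\}.
\end{align*}
$(b)$ A set $C\subset\Real^n$ is $\mathbb B^\sharp$-convex if and only
if $Co^\infty(x,y)\subset C$ for all $x,y\in C$.
\end{thm}
{\bf Proof:} $(a)$ It suffices to verify \eqref{cycle}. The first
inclusion is in Proposition \ref{path}. For the second, let
$t,r,s,w\geq0$ have maximum $1$ and put $N_p=t\pp r\pp s\pp w$. The
point
$$\frac{t\pp r}{N_p}\,x\pp\frac{s\pp w}{N_p}\,y
=\frac1{N_p}\big(tx\pp rx\pp sy\pp wy\big)$$
belongs to $Co^p(x,y)$. By Lemma \ref{limit}, $N_p\to1$ and this point
tends to $tx\boxplus rx\boxplus sy\boxplus wy$. The third inclusion
holds by definition. By Proposition \ref{path} and the second
inclusion, $S=P(x,y)$ satisfies the hypotheses of Lemma \ref{key},
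which gives the fourth.

$(b)$ If $C$ is $\mathbb B^\sharp$-convex and $x,y\in C$, then $C$
contains each $\gamma_m$, hence each
$\mathbb B[\gamma_m,\gamma_{m+1}]$, hence $Co^\infty(x,y)$ by $(a)$.
The converse holds because, for $t\in[0,1]$, the point
$x\boxplus ty=x\boxplus0x\boxplus ty\boxplus0y$ lies in
$Co^\infty(x,y)$ by $(a)$. $\Box$

\medskip
The argument also determines the metric shape of the limit. Since the
lower and upper limits agree, \eqref{mono} holds on all of
$Co^\infty(x,y)$. For the distance $\sum_i|u_i-v_i|$, the form $\ell$
is therefore an isometry from this connected set onto the interval
$[\ell(x),\ell(y)]$.

\end{document}
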